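# Regularization with Unknown Noise in Uncorrelated Views of Dimension $d$: Uniform Order Optimality Takes Exactly $d+6$ Repeated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how often the data of a linear inverse problem must be measured before knowledge of the noise covariance is worth only a constant factor. The data consist of arbitrarily many uncorrelated views of dimension at most $d$, and the solution lies in a given a-priori set. The noise law and the covariance matrix of each view are unknown. The standardized noise of each view is assumed to have bounded marginal densities and second moments, conditionally on the other views. With $M\ge d+6$ measurements, a data-driven method attains the risk of the best linear method for known covariances, up to a factor independent of the operator, the a-priori set, the covariances and the number of views. On Hilbert space balls this is the Gaussian minimax order. With $M\le d+5$ no estimator, linear or not, has such a uniform bound. For scalar views the threshold is therefore seven. If the views are known to be independent, it is $d+5$ or $d+6$.

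*Key words and phrases:* Repeated measurements, noise level detection, order optimality, Tikhonov regularization, generalized least squares

*2020 AMS Mathematics Subject Classification* — 62C20, 62J05, 65J20, 65J22, 94A12

## 1 Introduction

Suppose that an element $x$ of a real vector space $X$ is measured $M$ times through a linear map $A=(A_1,\dots,A_n)$,

$$Y_{m,i}=A_ix+\varepsilon_{m,i}\in\mathbb R^{d_i},\qquad m=1,\dots,M,\quad i=1,\dots,n,\quad d_i\le d. \tag{1.1}$$

We call the $i$-th block a *view*. It may be a point sample, a pair of radar channels, or a tomographic projection. The task is to recover $Bx$, where $B$ maps $X$ linearly into a separable Hilbert space $\mathcal H$, under the a-priori information $x\in\mathcal C\subset X$.

Let the noise have covariance $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_n)$. A linear method $V=(V_1,\dots,V_n)$, $V_i:\mathbb R^{d_i}\to\mathcal H$, applied to the averaged data has the worst-case mean square error $\mathcal J_{\Sigma/M}(V)$, where

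$$\mathcal J_S(V)=b(V)+\sum_{i=1}^n\operatorname{tr}(V_iS_iV_i^*),\qquad b(V)=\sup_{x\in\mathcal C}\|Bx-VAx\|^2 . \tag{1.2}$$

We assume $b\not\equiv\infty$ and put $\Phi(S)=\inf_V\mathcal J_S(V)$. Our benchmark is $\Phi(\Sigma/M)$. For $\mathcal C=X$ it is the Gauss–Markov variance. For a Sobolev ball it is the error of the best linear regularization.

Reaching this benchmark appears to require $\Sigma$. Ramlau and Teschke [14] proposed to read the noise level off repeated measurements and to let it steer the regularization. They pointed out that their argument for order optimality needs a large $M$. In their tomographic example they also allowed a different noise level in each view. These two remarks lead to our question: can a fixed $M$ be enough when there are arbitrarily many unknown noise levels? No single level is then estimated consistently, and some will be underestimated by arbitrarily large factors.

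For inverse problems with unknown noise law, Harrach, Jahn and Potthast [6] and Jahn [8] obtained convergence rates as $M\to\infty$. The case of fixed $M$ goes back to Neyman and Scott [12]. Fuller and Rao [5] and Carroll and Cline [1] treated it for scalar views and a fixed number of regression parameters, as $n\to\infty$. In [1] it is shown that weighting by sample variances needs six replicates for the usual rate under Gaussian noise, and that it is in general inconsistent under asymmetric noise. For one Gaussian view, Reed, Mallett and Brennan [15] found that about $2d$ training samples cost a factor of about two. Without replication, unknown variances can cost a power of $n$. See Compton and Valiant [3], who also nearly recover the known-variance rate for a common mean from two-dimensional isotropic Gaussian observations, and see [2] for regression. We know of no published result that gives the required $M$ uniformly over operators and unknown noise laws.

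Our results concern uncorrelated views that satisfy the non-degeneracy condition of Definition 2.1, with a constant $\kappa\ge2$.

* For $M\ge d+6$, an explicit rule has risk at most $C(d,\kappa)\,\Phi(\Sigma/M)$ for all $A,B,\mathcal C,n$ and $\Sigma$. There is no condition on leverages, singular values or ratios of noise levels.
* For $M\ge 8d+80$, the constant depends on $\kappa$ alone. For independent views with bounded standardized eighth moments, it tends to $1$ as $M/d\to\infty$.
* For $M\le d+5$, no estimator admits a constant that is uniform over the problems.

The count has a simple reading. Any $d$ measurements of a view lie in a hyperplane, five more make an accidental near-degeneracy rare enough, and one is kept for the reconstruction. The main work is to show that no other use of the data saves a measurement.

Two restrictions should be noted. The set $\mathcal C$ is given, so the rule adapts to the noise and not to the smoothness. Also, the counterexample for $M=d+5$ has uncorrelated but dependent views. For independent views we prove impossibility for $M\le d+4$ and leave the value $d+5$ open.

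Section 2 fixes the noise model and analyzes the covariance detector. Section 3 introduces the rule and proves its order optimality. Section 4 contains the lower bounds, and Section 5 returns to the applications of [14].

## 2 Noise Covariance Detection

The vectors $\varepsilon_m=(\varepsilon_{m,i})_{i\le n}$, $m=1,\dots,M$, are independent and have a common centered law $P$.

**Definition 2.1** *The law $P$ belongs to $\mathcal N_\kappa$ if the following hold.*

*(N1) Its covariance is $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_n)$ with positive definite blocks.*

*(N2) For each $i$, conditionally on $(\varepsilon_{m,j})_{j\ne i}$, every variable $\langle u,\Sigma_i^{-1/2}\varepsilon_{m,i}\rangle$ with $|u|=1$ has a density bounded by $\kappa$ and a second moment at most $\kappa$.*

A log-concave density on the line with variance one is bounded by $1$, see [10, Lemma 5.5]. Hence independent log-concave views, symmetric or not, belong to $\mathcal N_1$ whatever their covariances are. For independent views, (N2) with $\kappa\ge1$ asks only for the density bound.

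**Remark 2.1** Without some non-degeneracy no $M$ suffices. Take two scalar views with a common mean $\mu$. For $\mu=0$ let the errors be $(0,\pm1)$, and for $\mu=1$ let them be $(\pm1,0)$, with fair signs. In both cases all measurements equal $(0,1)$ with probability $2^{-M}$. Now add independent Gaussian noise of variance $s^2$. Every estimator has risk at least $2^{-M-2}$ in one of the two cases, while the benchmark is at most $s^2$.

The detector uses the first $k$ measurements. With $\bar Y_i$ denoting their mean in view $i$, it is

$$S_i=\frac1{k-1}\sum_{m=1}^k(Y_{m,i}-\bar Y_i)(Y_{m,i}-\bar Y_i)^T,\qquad \mathsf ES_i=\Sigma_i . \tag{2.1}$$

In the rest of this section, $\xi_1,\dots,\xi_k$ are independent vectors in $\mathbb R^p$, $p\le d$. Each $\langle u,\xi_m\rangle$ with $|u|=1$ has a density bounded by $\kappa$ and a second moment at most $\kappa$. The $\xi_m$ need not be centered or identically distributed. We write $U$ for their sample covariance and $\lambda$ for its smallest eigenvalue. Bounds on negative moments of $\lambda$ under small-ball conditions are known for i.i.d. samples whose size is a sufficient multiple of the dimension, see Mourtada [11]. We also need $k=d+5$, so we give a direct proof.

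**Lemma 2.1** *If $k\ge d+5$, then for all $v\in\mathbb R^p$*

$$\mathsf E\lambda^{-2}\le C,\qquad \mathsf E\big[(1+\lambda^{-1})\,v^TUv\big]\le C|v|^2 \tag{2.2}$$

*with $C=C(k,\kappa)$. If $k\ge4d+40$, then $C$ depends only on $\kappa$, and also $\mathsf E\lambda^{-4}\le C$.*

**Proof** The number $(k-1)\lambda$ is the least sum of squared distances of the $\xi_m$ from an affine hyperplane. If it is at most $t^2$, all points are within distance $t$ of one hyperplane. Project them onto it. Among the projections, choose the vertices of a simplex of maximal volume in their affine hull. There are at most $p$ vertices, and by maximality all projections have barycentric coordinates in $[-1,1]$. Thus every $\xi_m$ is within $(p+1)t$ of the affine hull of some $p$ of the original points. That hull lies in a hyperplane. Conditioning on those $p$ points gives

$$\mathsf P\big((k-1)\lambda\le t^2\big)\le\binom kp\big(2\kappa(p+1)t\big)^{k-p}. \tag{2.3}$$

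Since $k-p\ge5$, this bounds $\mathsf E\lambda^{-2}$.

Let $\lambda_{(m)}$ be computed without $\xi_m$. Then $\lambda\ge\lambda_{(m)}/2$, and (2.3) for $k-1$ points bounds $\mathsf E\lambda_{(m)}^{-1}$. The second claim follows from $v^TUv\le(k-1)^{-1}\sum_m\langle v,\xi_m\rangle^2$ and the independence of $\xi_m$ and $\lambda_{(m)}$.

Now let $k\ge4d+39$ and $\lambda<t^2/2$. Then a set $E$ of more than $k/2$ points lies within $t$ of a hyperplane. Almost surely any $p+1$ points are affinely independent, so the polyhedron

$$\{(u,c)\in\mathbb R^{p+1}:\ |\langle u,\xi_m\rangle-c|\le1\ \text{ for }m\in E\}$$

is bounded. It contains a point with $|u|=1/t$, and hence a vertex with $|u|\ge1/t$. This vertex is determined by $p+1$ of the points and their signs. The other points of $E$, at least $k/4$ in number, lie in the corresponding slab of width at most $2t$. There are at most $4^k$ choices of $E$, the $p+1$ points and the signs. For $512\kappa t\le1$ we obtain

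$$\mathsf P(\lambda<t^2/2)\le4^k(2\kappa t)^{k/4}\le(512\kappa t)^{10}.$$

Using this in place of (2.3), for $k$ and for $k-1$ points, proves the last assertion. ■

For linear maps $V:\mathbb R^p\to\mathcal H$ we use the Hilbert–Schmidt inner product and norm $|V|$, and we set $|V|_U^2=\operatorname{tr}(VUV^*)$. The next lemma compares the true variance $|V|^2$ of a method with its apparent variance $|V|_U^2$, when $V$ has been fitted to $U$.

**Lemma 2.2** *Let $k\ge d+5$, let $V_0$ be deterministic, and let the random map $V$ satisfy*

$$\langle V-V_0,\;VU-V_0\rangle\le0 . \tag{2.4}$$

*Then $\mathsf E|V|^2\le c\,\mathsf E|V|_U^2$, where $c\ge1$ can be chosen as follows.*

1. *In general, $c=c(k,\kappa)$.*
2. *If $k\ge4d+40$, then $c=c(\kappa)$.*
3. *If moreover the $\xi_m$ are i.i.d. and centered, with identity covariance and $\mathsf E\langle u,\xi_m\rangle^8\le\kappa$ for $|u|=1$, then $c=1+C(\kappa)d/k$.*

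**Proof** Put $R=|V_0(I+U)|_{U^{-1}}$, so that $R^2\le2|V_0|_U^2+2\lambda^{-1}|V_0|^2$. By (2.4),

$$|V|_U^2+|V_0|^2\le\langle V,V_0(I+U)\rangle\le|V|_U\,R .$$

Hence $|V|_U\le R$ and $|V_0|^2\le|V|_UR$. By (2.2), both $\mathsf ER^2$ and $\mathsf E\lambda^{-1}R^2$ are at most $C|V_0|^2$. Therefore

$$\mathsf E|V|^2\le\mathsf E\lambda^{-1}R^2\le C|V_0|^2,\qquad |V_0|^2\le C\,\mathsf E|V|_U^2, \tag{2.5}$$

the latter by the Cauchy–Schwarz inequality. This proves 1 and 2.

For 3, let $\Delta=V-V_0$ and $T=V_0(I-U)$. Then (2.4) reads $|\Delta|_U^2\le\langle\Delta,T\rangle$, whence $|\Delta|\le|T|/\lambda$. It follows that

$$|V|^2-|V|_U^2=\langle V_0,T\rangle+2\langle\Delta,T\rangle+|\Delta|^2-|\Delta|_U^2\le\langle V_0,T\rangle+(2\lambda^{-1}+\lambda^{-2})|T|^2 .$$

Here $\mathsf ET=0$. For a unit vector $v$,

$$(k-1)(U-I)v=\sum_m\big(\langle\xi_m,v\rangle\xi_m-v\big)-\big(k\langle\bar\xi,v\rangle\bar\xi-v\big).$$

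The marginals of $\xi_m$ and of $\sqrt k\,\bar\xi$ have bounded eighth moments, so each bracket has $L^4$-norm at most $C\sqrt d$. The first $k$ brackets are independent and centered, so their sum has $L^4$-norm at most $C\sqrt{kd}$. Diagonalizing $V_0^*V_0$, we get $(\mathsf E|T|^4)^{1/2}\le C(d/k)|V_0|^2$. Since $\mathsf E\lambda^{-4}\le C$, we conclude that $\mathsf E|V|^2-\mathsf E|V|_U^2\le C(d/k)|V_0|^2$. Now use (2.5). ■

## 3 Data-driven Regularization and Order Optimality

We insert the detected covariances into (1.2) and apply the resulting method to the measurements not yet used. This sample splitting is the usual protection against bias from asymmetric noise.

**Definition 3.1** *Let $d+5\le k<M$ and $h=M-k$, and let $S=\operatorname{diag}(S_1,\dots,S_n)$ be given by (2.1). The data-driven reconstruction is*

$$\widehat T=\widehat V\Big(\frac1h\sum_{m>k}Y_m\Big),\qquad \widehat V=\operatorname*{argmin}_V\mathcal J_{S/h}(V). \tag{3.1}$$

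The function $b$ is proper, convex and lower semicontinuous, and $S$ is almost surely positive definite. So the minimizer exists, is unique, and depends continuously on $S$. The rule uses neither $\Sigma$ nor $\kappa$.

**Theorem 3.1** *For every problem (1.1) and every $P\in\mathcal N_\kappa$,*

$$\sup_{x\in\mathcal C}\mathsf E\|\widehat T-Bx\|^2\le C_*\,\Phi(\Sigma/M) \tag{3.2}$$

*holds in each of the following cases.*

1. *$M\ge d+6$ and $k=d+5$, with $C_*=C_*(d,\kappa)$.*
2. *$M\ge8d+80$ and $k=\lfloor M/2\rfloor$, with $C_*=C_*(\kappa)$.*
3. *The views are independent, the variables in (N2) have eighth moments at most $\kappa$, $M\ge2000d$ and $k=\lceil\sqrt{dM}\rceil$, with $C_*=1+C(\kappa)\sqrt{d/M}$.*

**Proof** Fix $i$. Let $V^0$ be the minimizer in (3.1) when the single block $S_i$ is replaced by $\Sigma_i$. The two optimality conditions and the monotonicity of the subdifferential $\partial b$ give

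$$\sum_{j\ne i}|\widehat V_j-V^0_j|_{S_j}^2+\big\langle\widehat V_i-V_i^0,\ \widehat V_iS_i-V_i^0\Sigma_i\big\rangle\le0 .$$

Dropping the sum, we obtain (2.4) for

$$V=\widehat V_i\Sigma_i^{1/2},\qquad V_0=V_i^0\Sigma_i^{1/2},\qquad U=\Sigma_i^{-1/2}S_i\Sigma_i^{-1/2}.$$

Condition on all $\varepsilon_{m,j}$ with $m\le k$ and $j\ne i$. Then $V_0$ is fixed. The vectors $\xi_m=\Sigma_i^{-1/2}\varepsilon_{m,i}$ are conditionally independent, and by (N2) they satisfy the assumptions of Section 2. Lemma 2.2 yields

$$\mathsf E|\widehat V_i|_{\Sigma_i}^2\le c\,\mathsf E|\widehat V_i|_{S_i}^2\qquad\text{for every }i. \tag{3.3}$$

The last $h$ measurements are independent of $\widehat V$. By (N1) and (3.3), for $x\in\mathcal C$,

$$\mathsf E\|\widehat T-Bx\|^2\le\mathsf E\,b(\widehat V)+\frac1h\sum_i\mathsf E|\widehat V_i|_{\Sigma_i}^2\le c\,\mathsf E\,\Phi(S/h).$$

For each deterministic $V$ we have $\mathsf E\,\Phi(S/h)\le\mathsf E\mathcal J_{S/h}(V)=\mathcal J_{\Sigma/h}(V)$. Hence

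$$\mathsf E\,\Phi(S/h)\le\Phi(\Sigma/h)\le\frac Mh\,\Phi(\Sigma/M).$$

In the three cases, $M/h$ is at most $d+6$, $2$ and $1+2k/M$, respectively. In cases 2 and 3 we have $k\ge4d+40$. The corresponding parts of Lemma 2.2 complete the proof. ■

On balls, nonlinear methods improve on the benchmark by at most a constant factor. This fact is known, see Pathak, Wainwright and Xiao [13]. We include a short proof in the form needed here.

**Corollary 3.1** *Let $X$ be a Hilbert space, let $A$ and $B$ be bounded, and let $\mathcal C=\{\|x\|\le\rho\}$. Let $\mathcal R(\Sigma)$ be the minimax mean square error over all estimators for Gaussian noise with known covariance $\Sigma$. Under the assumptions of Theorem 3.1, the risk of $\widehat T$ is at most $\pi^2C_*\mathcal R(\Sigma)$.*

**Proof** We have $b(V)=\sup_\Omega\operatorname{tr}\big((B-VA)\Omega(B-VA)^*\big)$, where $\Omega$ runs over the nonnegative operators of finite rank with trace at most $\rho^2$. Comparison with $V=0$ confines the minimizers, for each $\Omega$ and for the supremum, to one weakly compact ball. The expression is convex and weakly lower semicontinuous in $V$ and affine in $\Omega$. So the minimax theorem [4] applies and gives

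$$\Phi(\Sigma/M)=\sup_\Omega\operatorname{tr}\big(B(W+\Omega^{-1})^{-1}B^*\big).$$

Here $W=MA^*\Sigma^{-1}A$, and the inverse is formed after compression to the range of $\Omega$.

Write $\Omega=\sum_j\omega_je_j\otimes e_j$. Give the coordinates $\langle x,e_j\rangle$ independent densities proportional to $\cos^2(\pi t/(2\sqrt{\omega_j}))$ on $|t|\le\sqrt{\omega_j}$. This prior is carried by $\mathcal C$ and has Fisher information $\pi^2\Omega^{-1}$. By the van Trees inequality [17], the Bayes error matrix dominates $(W+\pi^2\Omega^{-1})^{-1}$, and hence $\pi^{-2}(W+\Omega^{-1})^{-1}$. Thus $\Phi(\Sigma/M)\le\pi^2\mathcal R(\Sigma)$. ■

## 4 Necessity of $d+6$ Measurements

In a very noisy view, all measurements but one may happen to lie near a hyperplane. The sample then resembles that of a precise view with one outlier. Since the noise law is unknown, such an outlier may carry the mean. We shall hide a shift of the mean in these samples, first for $M=d+4$. That construction is then used inside a second one for $M=d+5$. The final step is the standard comparison of two priors [16].

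In this section $C$ depends only on $d$.

### 4.1 A Perturbation Lemma

A *station* consists of $q+1$ views in $\mathbb R\times\mathbb R^{d-1}$. Its main view $(w,z)$ has mean $(\mu+\theta,0)$, and each of its $q$ reference views has mean $(\theta,0)$. If $q=0$ we set $\theta=0$. Otherwise $\theta$ is an unknown parameter of the station.

The density $F$ of one measurement of a station is *$(\mu,\theta)$-admissible* if it has these means and its centered version is in $\mathcal N_2$. We denote by $j(F)$ the reciprocal of the Gauss–Markov variance for $\mu$ from one measurement. It depends continuously on the covariance of $F$.

We shall use the following criterion. Let $F_*$ be a product over the views of log-concave densities, and let $F$ be a density with uncorrelated views. Then

$$|F-F_*|\le F_*/10\quad\Longrightarrow\quad\text{the centered version of }F\text{ is in }\mathcal N_2 . \tag{4.1}$$

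Indeed, the conditional density of a view is at most $11/9$ times its factor in $F_*$. A linear form with variance $\sigma^2$ under $F_*$ has variance in $[0.9\sigma^2,1.1\sigma^2]$ under $F$, and its mean moves by at most $\sigma/10$. So the two bounds in (N2) hold with $\frac{11}9\sqrt{1.1}<2$ and $\frac{11}9\cdot\frac{1.01}{0.9}<2$.

All densities and their perturbations in Sections 4.1 and 4.2 are *simple*: they take finitely many values and have bounded support. A *prior* $\pi$ is a finitely supported probability on such densities. We put

$$\pi^{(M)}=\int F^{\otimes M}\,d\pi(F),\qquad \chi^2(Q,Q')=\int\frac{(Q-Q')^2}{Q'} .$$

**Definition 4.1** *An $(I,J)$-family for $M$ measurements consists of priors $\pi_\mu$, for $\mu$ near $0$, such that $\pi_\mu$ is carried by $(\mu,\theta)$-admissible densities with varying $\theta$, the function $j$ is uniformly bounded on the supports, and*

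$$\chi^2\big(\pi_\mu^{(M)},\pi_{\mu'}^{(M)}\big)\le I(\mu-\mu')^2,\qquad\int j\,d\pi_\mu\ge J>0 .$$

Our aim is to make $I/J$ arbitrarily small.

Let $(y_a)$ be the coordinates of a station, and let $(m_a)$ be their means for the parameters $(0,\theta)$. Let $\mathcal L_\theta$ be the space of simple functions $F$ with

$$\int y_aF=m_a\int F,\qquad\int y_ay_bF=m_am_b\int F\quad(a,b\text{ in different views}).$$

Its subspace $\mathcal Z=\{F\in\mathcal L_\theta:\int F=0\}$ does not depend on $\theta$. Tensor products are algebraic. We repeatedly use the Cauchy–Schwarz inequality in the form

$$\frac{(\sum_aG_a)^2}{\sum_aQ_a}\le\sum_a\frac{G_a^2}{Q_a}\qquad(Q_a\ge0,\quad 0/0=0). \tag{4.2}$$

The polarization step in the next lemma is dual to Hoeffding's description [7] of the unbiased estimators of zero under moment constraints.

**Lemma 4.1** *Let $\pi_a$ be finitely many probability weights, and let $F_a+\mu D_a$ be $(\mu,\theta_a)$-admissible for all small $|\mu|$. Put*

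$$Q=\sum_a\pi_aF_a^{\otimes M},\qquad G_0=\sum_a\pi_aF_a^{\otimes(M-1)}\otimes D_a .$$

*Suppose that $\int G=0$ and that $G-G_0$ is a finite sum of elements of the spaces $\mathcal L_\theta^{\otimes M}$. Then an $(I,J)$-family exists whenever $I>M^2\int G^2/Q$ and $0<J<\sum_a\pi_aj(F_a)$.*

**Proof** Let $\operatorname{Sym}$ denote the average over permutations of the $M$ measurements. Consider the summand of $G-G_0$ that belongs to one value of $\theta$. Take a cube of half-side $L$, centered at $(m_a)$, that contains the supports of its finitely many tensor factors. Let $F_*$ be the uniform density on this cube, and let $\mathcal W\subset\mathcal L_\theta$ be spanned by $F_*$ and those factors.

By polarization, the powers $F^{\otimes M}$ with $F\in\mathcal W$ span the symmetric tensors over $\mathcal W$. It suffices to take $F$ with $\int F=1$ and $|F-F_*|\le F_*/20$, because a homogeneous polynomial on $\mathcal W$ that vanishes on these $F$ vanishes identically. Adding over $\theta$, we obtain

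$$M\operatorname{Sym}(G-G_0)=\sum_{b=1}^N\lambda_bF_b^{\otimes M},\qquad\sum_b\lambda_b=0,$$

with $N\ge1$ and each $F_b$ of this kind. Put $D_b=(2/L)\operatorname{sign}(w-\theta)F_*$, using the cube that belongs to $F_b$. Then $F_b+\mu D_b$ has the required means and uncorrelated views. By (4.1), it is admissible for small $|\mu|$.

Fix $0<\tau<1$. Let $\pi_\mu$ give the weight $(1-\tau)\pi_a$ to $F_a+\mu D_a$ and the weight $\tau/N+(1-\tau)\mu\lambda_b$ to $F_b+\mu D_b$. This is a probability for small $|\mu|$. The density $Q_\mu=\pi_\mu^{(M)}$ is polynomial in $\mu$, is constant on the cells of a fixed finite partition, and has a support independent of small $\mu$. At $\mu=0$,

$$Q_0=(1-\tau)Q+\tau Q_e,\qquad\dot Q_0=(1-\tau)M\operatorname{Sym}G+\tau G_e .$$

Here $Q_e$ and $G_e$ are the value and the derivative at $0$ of $N^{-1}\sum_b(F_b+\mu D_b)^{\otimes M}$. As $\mu,\mu'\to0$,

$$\frac{\chi^2(Q_\mu,Q_{\mu'})}{(\mu-\mu')^2}\longrightarrow\int\frac{\dot Q_0^2}{Q_0}\le M^2\int\frac{G^2}Q+\tau\int\frac{G_e^2}{Q_e},$$

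by (4.2) and the symmetry of $Q$. The last integral is finite and independent of $\tau$. Choose first $\tau$ and then the neighborhood of $0$ small enough. The claims about $j$ follow by continuity. ■

### 4.2 Hiding a Shift of the Mean

Fix a large integer $K$. Let $L_l=(d+1)^l$ for $0\le l\le K$, and let $a_s=1/(K-s)$ for $0\le s<K$. For $\gamma=(\theta,\beta)\in\mathbb Z\times\mathbb Z^{d-1}$, let $p_{l,\gamma}$ be the uniform density on

$$\{(w,z):\ |z|_\infty\le1,\ |w-\theta-\beta\cdot z|\le L_l\},$$

and put

$$r_{l,\gamma}=\frac2{L_l}\operatorname{sign}(w-\theta-\beta\cdot z)\,p_{l,\gamma}.$$

The density $p_{l,\gamma}$ has height $(2^dL_l)^{-1}$ and mean $(\theta,0)$. Under it, $w-\beta\cdot z$ has variance $L_l^2/3$. Moreover,

$$\int r_{l,\gamma}=0,\quad\int z\,r_{l,\gamma}=0,\quad\int w\,r_{l,\gamma}=1,\quad\int\frac{r_{l,\gamma}^2}{p_{l,\gamma}}=\frac4{L_l^2}. \tag{4.3}$$

By (4.1), the centered version of $p_{l,\gamma}+\mu r_{l,\gamma}$ is in $\mathcal N_2$ for small $|\mu|$.

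On lattices we use the maximum norm. For $s\le t$,

$$\int p_{s,\gamma}\,p_{t,\tilde\gamma}\le\frac C{L_t+|\gamma-\tilde\gamma|}. \tag{4.4}$$

To see this, write $\gamma-\tilde\gamma=(\Delta\theta,\Delta\beta)$. The integral is at most $(2^dL_t)^{-1}\,\mathsf P(|\Delta\theta+\Delta\beta\cdot z|\le2L_t)$, with $z$ uniform on the cube. This probability is at most $\min(1,2L_t/|\Delta\beta|)$, and it vanishes unless $|\Delta\theta|\le(d-1)|\Delta\beta|+2L_t$. We also note that

$$\sum_{\Delta\in\mathbb Z^D}(L+|\Delta|)^{-D-4}\le CL^{-4}\qquad(L\ge1,\ 0\le D\le d). \tag{4.5}$$

For $l\ge1$, let $u_l$ be the uniform probability on $\{\Delta\in\mathbb Z^d:|\Delta|\le L_{l-1}\}$. Let $u_l'$ be the uniform probability on the points of this set with first coordinate zero. If $s<l$ and $|\gamma-\gamma'|\le L_{l-1}$, then

$$\operatorname{supp}p_{s,\gamma}\subset\operatorname{supp}p_{l,\gamma'},\qquad |\gamma|\le L_K+L_s\ \Longrightarrow\ |\gamma'|\le L_K+L_l . \tag{4.6}$$

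**Lemma 4.2** *For $M=d+4$ and $q=0$, there are $(I,J)$-families with arbitrarily small $I/J$.*

**Proof** Put $k=M-1$, $\Gamma_l=\{(0,\beta):|\beta|\le L_K+L_l\}$ and $g=\#\Gamma_K$. Note that $\#\Gamma_l\ge2^{-d}g$. In Lemma 4.1 take the densities $p_{l,\gamma}$, $\gamma\in\Gamma_l$, with directions $r_{l,\gamma}$ and weights $\omega L_l^2$, where $\omega$ normalizes. Since $j(p_{l,\gamma})\ge3/L_l^2$,

$$\sum_a\pi_aj(F_a)\ge\omega gK/C. \tag{4.7}$$

We have $G_0=\omega\sum_sL_s^2\sum_{\gamma\in\Gamma_s}p_{s,\gamma}^{\otimes k}\otimes r_{s,\gamma}$. For $s<K$, replace the last factor by

$$a_s\sum_{l>s}\sum_{\gamma'}u_l'(\gamma-\gamma')\,r_{l,\gamma'} .$$

By (4.3) this changes that factor by an element of $\mathcal Z$. So the resulting $G$ satisfies the assumptions of Lemma 4.1. With $G_K$ denoting the unchanged terms, for which $s=K$, we have

$$G=G_K+\omega\sum_{l=1}^K\sum_{\gamma'\in\Gamma_l}f_{l,\gamma'}\otimes r_{l,\gamma'},\qquad f_{l,\gamma'}=\sum_{s<l}a_sL_s^2\sum_{\gamma\in\Gamma_s}u_l'(\gamma-\gamma')\,p_{s,\gamma}^{\otimes k}.$$

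Expand the square of $f_{l,\gamma'}$. Use (4.4), the bound $u_l'\le CL_l^{1-d}$, and (4.5) with $D=d-1=k-4$. This gives

$$\|f_{l,\gamma'}\|_2^2\le CL_l^{4-k}\sum_{s\le t<l}a_sa_t\,\frac{L_s^2L_t^2}{L_t^4}\le CL_l^{4-k}\sum_{s<l}a_s^2 . \tag{4.8}$$

By (4.6), $f_{l,\gamma'}$ vanishes outside the support of $p_{l,\gamma'}^{\otimes k}$. Therefore

$$\int\frac{(\omega f_{l,\gamma'}\otimes r_{l,\gamma'})^2}{\omega L_l^2\,p_{l,\gamma'}^{\otimes M}}=4\omega L_l^{-4}(2^dL_l)^k\|f_{l,\gamma'}\|_2^2\le C\omega\sum_{s<l}a_s^2 .$$

Also $\int G_K^2/Q\le4\omega g$, by (4.2) and (4.3). Another application of (4.2) yields

$$\int\frac{G^2}Q\le C\omega g\Big(1+\sum_{s<K}(K-s)a_s^2\Big)\le C\omega g(1+\log K). \tag{4.9}$$

Compare this with (4.7) and let $K$ grow. ■

We use this lemma to build reference views. They determine $\theta$ well when their covariances are known, yet $d+4$ measurements of them reveal almost nothing about $\theta$.

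**Lemma 4.3** *Let $R\ge1$ and $\epsilon>0$. There are $q\ge1$ and priors $\nu_\theta$, for $\theta\in\mathbb Z$ with $|\theta|\le R$, with the following properties.*

1. *$\nu_\theta$ is carried by densities of $q$ independent views, each with mean $(\theta,0)$ and noise in $\mathcal N_2$.*
2. *$\chi^2\big(\nu_\theta^{(d+4)},\nu_{\theta'}^{(d+4)}\big)\le\epsilon$ for all $\theta,\theta'$.*
3. *With $\nu_\theta$-probability at least $1/2$, the Gauss–Markov variance for $\theta$ from one measurement is at most $1$.*

**Proof** Take a family from Lemma 4.2 with $\exp(8R^2I/J)\le1+\epsilon$. For large $q$ put $\eta=(2/(qJ))^{1/2}$. Draw $F_1,\dots,F_q$ independently from $\pi_{\eta\theta}$, and divide the first coordinate of each view by $\eta$. The class $\mathcal N_2$ is invariant under this scaling, which gives 1. Assertion 2 holds because $1+\chi^2$ is multiplicative over independent factors. The reciprocal of the variance in 3 is $\eta^2\sum_ij(F_i)$. It has mean at least $2$ and variance $O(1/q)$, so Chebyshev's inequality gives 3. ■

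**Lemma 4.4** *For $M=d+5$ there are $(I,J)$-families, with suitable $q\ge1$, for which $I/J$ is arbitrarily small.*

**Proof** Now let $k=d+4$, $\Gamma_l=\{\gamma\in\mathbb Z^d:|\gamma|\le L_K+L_l\}$ and $g=\#\Gamma_K$. Take the priors $\nu_\theta$ of Lemma 4.3 with $R=2L_K$, where $\epsilon$ will be chosen after $K$. The densities $\nu_\theta^{(k)}$ have a common support. On it put $\Lambda_{\theta,\theta'}=\nu_\theta^{(k)}/\nu_{\theta'}^{(k)}$, a function of the first $k$ measurements of the reference views.

In Lemma 4.1 take the densities $p_{l,\gamma}\otimes F$, with directions $r_{l,\gamma}\otimes F$ and weights $\omega L_l^2\nu_\theta(\{F\})$, where $\gamma=(\theta,\beta)\in\Gamma_l$. With $\nu_\theta$-probability at least $1/2$ we have $j(p_{l,\gamma}\otimes F)\ge(L_l^2/3+1)^{-1}$. So (4.7) holds again. Writing the functions of the main views first, we have

$$G_0=\omega\sum_sL_s^2\sum_{\gamma\in\Gamma_s}\big(p_{s,\gamma}^{\otimes k}\otimes r_{s,\gamma}\big)\,\nu_\theta^{(M)} .$$

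For $s<l$ and $\gamma\in\Gamma_s$, abbreviate

$$\Pi=p_{s,\gamma}^{\otimes k},\qquad\psi=p_{s,\gamma}-p_{l-1,\gamma},\qquad\Psi=\psi^{\otimes k}.$$

We define $G$ by replacing $(\Pi\otimes r_{s,\gamma})\nu_\theta^{(M)}$, for each $s<K$, by $a_s\sum_{l>s}H_{s,l,\gamma}$, where

$$H_{s,l,\gamma}=\sum_{\gamma'=(\theta',\beta')}\Big(\big[u_l'(\gamma-\gamma')(\Pi-\Psi)+u_l(\gamma-\gamma')\Lambda_{\theta,\theta'}\Psi\big]\otimes r_{l,\gamma'}\Big)\,\nu_{\theta'}^{(M)} .$$

By (4.3), $\int G=0$.

*Step 1: the replacement is permitted.* We show that $H_{s,l,\gamma}-(\Pi\otimes r_{s,\gamma})\nu_\theta^{(M)}\in\mathcal L_\theta^{\otimes M}$. Split the second term according to $\Pi=(\Pi-\Psi)+\Psi$.

In the part containing $\Pi-\Psi$, only $\theta'=\theta$ occurs. This part is a linear combination of tensors indexed by the densities $F$ in the support of $\nu_\theta$. Their first $k$ factors are $p_{s,\gamma}\otimes F$ or $p_{l-1,\gamma}\otimes F$, and these lie in $\mathcal L_\theta$. Their last factor is $\big(\sum_{\gamma'}u_l'(\gamma-\gamma')r_{l,\gamma'}-r_{s,\gamma}\big)\otimes F$, which lies in $\mathcal Z$.

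For the part containing $\Psi$, partition the union of the supports of the reference densities into finitely many cells on which all of them are constant. Let the first $k$ reference measurements lie in cells $c=(c_1,\dots,c_k)$ within the common support. There $\nu_{\theta'}^{(M)}=\nu_{\theta'}^{(k)}(c)\,F_{\theta',c}$, where $F_{\theta',c}$ is a density for the last measurement. It is a mixture of densities from the support of $\nu_{\theta'}$, so it has mean $(\theta',0)$ in each reference view. The part in question equals

$$\sum_c\nu_\theta^{(k)}(c)\ (\psi\otimes1_{c_1})\otimes\dots\otimes(\psi\otimes1_{c_k})\otimes E_c,$$

where

$$E_c=\sum_{\gamma'}u_l(\gamma-\gamma')\,r_{l,\gamma'}\otimes F_{\theta',c}-r_{s,\gamma}\otimes F_{\theta,c}.$$

Since $\psi$ annihilates the affine functions, each $\psi\otimes1_{c_m}$ lies in $\mathcal Z$. By (4.3), all the moments that define $\mathcal Z$ vanish for $E_c$, except possibly those of $w$ times the first coordinate of a reference view. These equal $\sum_{\gamma'}u_l(\gamma-\gamma')\theta'-\theta$, which is zero because $u_l$ is symmetric. Hence $E_c\in\mathcal Z$, and the claim follows.

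*Step 2: the cost.* Collecting terms, we have

$$G=G_K+\omega\sum_l\sum_{\gamma'\in\Gamma_l}(f_{l,\gamma'}\otimes r_{l,\gamma'})\,\nu_{\theta'}^{(M)} .$$

The function $f_{l,\gamma'}$ now depends on the reference views through the ratios $\Lambda_{\theta,\theta'}$. We take its $L^2$-norm with the weight $\nu_{\theta'}^{(k)}$ in those variables. If every ratio is replaced by $1$, it becomes

$$f^1_{l,\gamma'}=\sum_{s<l}a_sL_s^2\sum_{\gamma\in\Gamma_s}\Big[u_l(\gamma-\gamma')\,\Pi+(u_l'-u_l)(\gamma-\gamma')\,(\Pi-\Psi)\Big].$$

We claim that $f^1_{l,\gamma'}$ satisfies (4.8), where now $4-k=-d$. For the sum of the terms with $\Pi$, use (4.4), $u_l\le CL_l^{-d}$, and (4.5) with $D=d$.

The function $\Pi-\Psi$ is a signed sum of $2^k-1$ products. Each has $p_{l-1,\gamma}$ in a nonempty set of positions and $p_{s,\gamma}$ elsewhere. Fix this set of positions. By (4.4), the inner product of the products for $(s,\gamma)$ and $(t,\tilde\gamma)$, with $s\le t<l$, is at most

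$$CL_l^{-1}\big(L_t+|\beta-\tilde\beta|\big)^{-(d+3)} .$$

The $\beta$-marginals of both $u_l$ and $u_l'$ are bounded by $CL_l^{1-d}$. So (4.5) with $D=d-1$ bounds the average of this expression under either kernel by $CL_l^{-d}L_t^{-4}$. The triangle inequality over the sets of positions and the two kernels proves the claim.

By Lemma 4.3, $\|f_{l,\gamma'}-f^1_{l,\gamma'}\|_2\le C_K\sqrt\epsilon$, where $C_K$ depends only on $d$ and $K$. For small $\epsilon$, then, $f_{l,\gamma'}$ satisfies (4.8) as well. The support condition still follows from (4.6). The computation leading to (4.9) applies unchanged, and comparison with (4.7) ends the proof. ■

### 4.3 The Lower Bounds

**Theorem 4.1** *Let $d\ge1$, $M\le d+5$ and $C_0>0$. There is a problem (1.1) with views of dimension $d$, with $\mathcal C=X=\mathbb R^p$, an injective $0/1$-matrix $A$ and $Bx=x_1$, that has the following property. For every estimator $T$ there are $x$ and $P\in\mathcal N_2$ with*

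$$\mathsf E(T-x_1)^2>C_0\,\Phi(\Sigma/M).$$

*The same holds when $\mathcal C$ is any sufficiently large ball. If $M\le d+4$, the views can be taken independent.*

**Proof** An estimator may ignore measurements, and changing $M$ within the stated range changes the benchmark by a bounded factor. So it suffices to treat $M=d+5$ and, for the last assertion, $M=d+4$. Take an $(I,J)$-family from Lemma 4.4 or Lemma 4.2, respectively.

Consider $N$ independent stations with a common parameter $x_1=\mu$. If $q\ge1$, each station has its own parameter $\theta$, and these form the remaining coordinates of $x$. For admissible station densities $F_1,\dots,F_N$, the noise is in $\mathcal N_2$ and

$$\Phi(\Sigma/M)=\Big(M\sum_ij(F_i)\Big)^{-1}.$$

Let $\delta^2=1/(4NI)$, and draw the $F_i$ independently from $\pi_\mu$, where $\mu\in\{0,\delta\}$. The two laws of the data have $\chi^2$-divergence at most $e^{1/4}-1$, and hence total variation distance below $1/2$. For one of the two values of $\mu$, the event $|T-\mu|\ge\delta/2$ therefore has probability at least $1/4$.

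For large $N$, Chebyshev's inequality gives $\sum_ij(F_i)\ge NJ/2$ with probability at least $7/8$. Hence some realization $F_1,\dots,F_N$ satisfies both this inequality and $\mathsf P(|T-\mu|\ge\delta/2)\ge1/8$. For this realization,

$$\frac{\mathsf E(T-\mu)^2}{\Phi(\Sigma/M)}\ge\frac{\delta^2}{32}\cdot\frac{MNJ}2=\frac{MJ}{256\,I},$$

which exceeds $C_0$ if $I/J$ is small enough. Only finitely many $x$ occur, independently of $T$. Replacing $X$ by a ball that contains them can only decrease $\Phi$. ■

One might hope that known zeros inside a covariance block, for instance a tridiagonal pattern, would make a few measurements enough for large $d$. As long as the pattern is connected, they save at most six measurements, even for Gaussian noise.

**Proposition 4.1** *Fix a connected graph on $d\ge2$ vertices. Consider one Gaussian view with mean $\mu\mathbf 1\in\mathbb R^d$ and an unknown positive definite covariance whose off-diagonal entries vanish outside the edges. If $M\le d-1$, every estimator of $\mu$ has an unbounded ratio of mean square error to Gauss–Markov variance.*

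**Proof** Let $\Delta$ be the graph Laplacian. For $\gamma\in(1,2)^d$ put $D=\operatorname{diag}(\gamma)$ and $\Sigma=D^{-1}\Delta D^{-1}+s^2I$. This matrix has the required zeros. The unbiased estimate $\gamma\cdot Y_1/(\gamma\cdot\mathbf 1)$ has variance at most $s^2$.

Let $\gamma$ be uniformly distributed, and consider first $s=0$. The noise vectors are $D^{-1}\eta_m$, where the $\eta_m$ are independent nondegenerate Gaussian vectors in $\mathbf 1^\perp$. Since $M\le d-1$, they are almost surely linearly independent. At such points the map $(\gamma,\eta_1,\dots,\eta_M)\mapsto(D^{-1}\eta_m)_m$ is a submersion into $\mathbb R^{dM}$. Indeed, variations of the $\eta_m$ give $(\gamma^\perp)^M$, and variations of $\gamma$ give the remaining $M$ directions, because $v\mapsto(v\cdot\eta_m)_m$ is onto.

The joint law of the noise thus has a density. Its translate by $\delta\mathbf 1$ in each measurement is within total variation distance $1/2$ of it for some $\delta>0$. Adding independent noise with covariance $s^2I$ does not increase this distance. So for every $s>0$, the risk is at least $\delta^2/16$ for some $\gamma$ and some $\mu\in\{0,\delta\}$. Let $s\to0$. ■

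## 5 Applications

### 5.1 Application to the Sobolev Embedding

Let $X=H^s(0,2\pi)$ with $s>1/2$, let $\mathcal C=\{\|x\|_s\le\rho\}$, and let $A_ix=x(t_i)$ for arbitrary points $t_i$. The noise is in $\mathcal N_\kappa$, with an arbitrary unknown variance at each point. Here $d=1$, so we take $M\ge7$ and $k=6$.

If $B$ is the embedding into $L_2$, Corollary 3.1 shows that (3.1) attains the order of the Gaussian minimax risk for known variances. Every convergence rate of that risk, as the grid is refined or the noise decreases, therefore carries over to unknown variances with $M=7$ fixed.

For a functional $Bx=\langle x,\varphi\rangle_s$, the rule becomes Tikhonov regularization, as in the classical result of Li [9]. We have $b(V)=\rho^2\|\varphi-A^*V^*\|_s^2$, and hence $\widehat V^*=\big(AA^*+S/(h\rho^2)\big)^{-1}A\varphi$. With $\widetilde Y$ denoting the mean of the last $h$ measurements, this gives $\widehat T=\langle\hat x,\varphi\rangle_s$, where

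$$\hat x=\operatorname*{argmin}_x\ \sum_{i=1}^n\frac{|\widetilde Y_i-x(t_i)|^2}{S_i}+\frac1{h\rho^2}\|x\|_s^2 .$$

This one reconstruction is order optimal for each continuous linear functional, in particular for each point value, with a constant that depends only on $\kappa$.

### 5.2 Application to Radar and Tomographic Data

Assume that the signal stays fixed during the repetitions and that the noise satisfies Definition 2.1. For radar samples whose in-phase and quadrature errors have an unknown $2\times2$ covariance at each sampling time, eight repetitions suffice. In tomography with $d$ detector readings per angle and an unknown covariance for each angle, $d+6$ scans suffice, whatever the number and position of the angles. If the single readings already satisfy Definition 2.1 as scalar views, seven scans suffice. A particular operator may need fewer, but by Theorem 4.1 no smaller number works for all operators.

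## References

[1] R. J. Carroll and D. B. H. Cline, An asymptotic theory for weighted least-squares with weights estimated by replication, *Biometrika*, **75**, 35-43, 1988.

[2] S. Compton and T. Schramm, Algorithms for adaptive and heteroskedastic linear regression at the computational threshold, arXiv:2608.18402, 2026.

[3] S. Compton and G. Valiant, Near-optimal mean estimation with unknown, heteroskedastic variances, arXiv:2312.02417, 2023.

[4] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. USA*, **39**, 42-47, 1953.

[5] W. A. Fuller and J. N. K. Rao, Estimation for a linear regression model with unknown diagonal covariance matrix, *Ann. Statist.*, **6**, 1149-1158, 1978.

[6] B. Harrach, T. Jahn and R. Potthast, Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution, *Numer. Math.*, **145**, 581-603, 2020.

[7] W. Hoeffding, Some incomplete and boundedly complete families of distributions, *Ann. Statist.*, **5**, 278-291, 1977.

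[8] T. Jahn, A modified discrepancy principle to attain optimal convergence rates under unknown noise, *Inverse Problems*, **37**, 2021; arXiv:2103.03545.

[9] K.-C. Li, Minimaxity of the method of regularization on stochastic processes, *Ann. Statist.*, **10**, 937-942, 1982.

[10] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms*, **30**, 307-358, 2007.

[11] J. Mourtada, Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, *Ann. Statist.*, **50**, 2157-2178, 2022.

[12] J. Neyman and E. L. Scott, Consistent estimates based on partially consistent observations, *Econometrica*, **16**, 1-32, 1948.

[13] R. Pathak, M. J. Wainwright and L. Xiao, Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints, *Ann. Statist.*, **52**, 2024.

[14] R. Ramlau and G. Teschke, Regularization of Sobolev embedding operators and applications, Part II: Data driven regularization and applications, *Sampling Theory in Signal and Image Processing*, **3**(3), 225-246, 2004.

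[15] I. S. Reed, J. D. Mallett and L. E. Brennan, Rapid convergence rate in adaptive arrays, *IEEE Trans. Aerospace Electron. Systems*, **10**, 853-863, 1974.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[17] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*, Wiley, New York, 1968.
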